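# NEWTON CONTINUATION FOR STRONGLY MONOTONE, STRONGLY SEMISMOOTH VARIATIONAL INEQUALITIES CONVERGES FROM ALMOST EVERY STARTING POINT

Claude

*Autonomous unpublished manuscript*

## Abstract

You and Zhu made Newton's method for smooth strongly monotone variational inequalities globally convergent by following a homotopy through a finite partition. We show that their theorem fails for a piecewise linear mapping: from certain starting points no partition works. We then prove that such points form a null set. Let the mapping be strongly monotone, locally Lipschitz, and either strongly semismooth or semialgebraic. Then, on an arbitrary closed convex set and from almost every starting point, every sufficiently fine partition works, even with one undamped and slightly inexact Newton step per intermediate node. Without constraints, ordinary semismoothness suffices.

## § 1. Introduction

Let $C\subset R^n$ be nonempty, closed and convex. The problem $VI(C,f)$ asks for $x^*\in C$ with $\langle y-x^*,f(x^*)\rangle\ge0$ for all $y\in C$. Throughout, $f$ is locally Lipschitz on an open convex set $O\supset C$, and for some $\mu\in(0,1]$
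$$\langle f(x)-f(y),x-y\rangle\ge\mu|x-y|^2,\qquad x,y\in O.\tag{1}$$
We write $B(x,r)$ for a closed ball and $\partial f$ for Clarke's generalized Jacobian [4]. We put
$$E(x;y,A)=f(x)-f(y)-A(x-y).$$

For a starting point $x^0\in C$, consider the homotopies
$$H(x,t)=f(x)-(1-t)f(x^0),\tag{2}$$
$$H(x,t)=tf(x)+(1-t)(x-x^0).\tag{3}$$
Both have the form $H(x,t)=f_t(x)-(1-t)p$ with $f_t=\kappa_tf+(1-\kappa_t)I$. In (2), $\kappa_t=1$ and $p=f(x^0)$. In (3), $\kappa_t=t$ and $p=x^0$.

Fix $\alpha\in(0,1]$. A *step at level $t$* from $y\in C$ chooses any $A\in\partial f(y)$ and $\beta\in[\alpha,1]$, and sets
$$y^+=(1-\beta)y+\beta z,\qquad z\text{ solves }VI(C,\ell),\qquad \ell(x)=H(x,t)-\kappa_tE(x;y,A).$$
Here $\ell$ is the affine approximation of $H(\cdot,t)$ at $y$. It satisfies (1), so $z$ exists and is unique. In a step *with error $\delta$*, the point $z$ is replaced by a point of $C$ at distance $\delta$ from it.

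*Algorithm 1.* Choose $0=t_0<t_1<\dots<t_N=1$ and integers $m_i\ge1$. Starting from $x^0$, perform $m_i$ steps at level $t_i$ for $i=1,\dots,N-1$. Then continue with steps at level $1$.

Building on [2, 3], You and Zhu obtained the following result.

**Theorem 1** ([1, Theorem 5]). *If $f$ is continuously differentiable, then for every $x^0\in C$ there are a partition and integers $m_i$ for which Algorithm 1 with exact steps converges to $x^*$.*

Their proof rests on a radius of convergence that is uniform in $t$. Local convergence alone needs much less smoothness. The mapping $f$ is *semismooth* at $x$ if it is directionally differentiable there and
$$\max_{A\in\partial f(y)}|E(x;y,A)|=o(|y-x|)\qquad(y\to x).$$
It is *strongly semismooth* if the right side can be replaced by $O(|y-x|^2)$. For semismooth $f$, each level has a positive radius of convergence [5, 6], but the infimum of these radii can be zero. This raises two questions.

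1) Does Theorem 1 remain true for semismooth mappings?

2) If not, how many starting points are lost, and does the answer depend on the shape of $C$?

The first answer is no (Theorem 5). For the second, we prove that only a null set is lost, on every closed convex set, provided the kinks of $f$ satisfy a second-order condition (Theorem 4). This condition is automatic for $C^1$, strongly semismooth and semialgebraic mappings, and it is not needed when $C=R^n$. We do not know whether it can be dropped in general, and we obtain no bound on $N$.

Earlier Newton path-following results assume a smooth mapping [7] or regularity that is uniform along the path [8]. For piecewise linear equations, Katzenelson's method [9] follows the curve by computing every boundary crossing, and the difficulty caused by corners is classical [10]. Ralph's globalization [11] modifies the step by a path search. Algorithm 1 does neither of these things.

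The idea of using almost every starting point comes from the smooth theory of Chow, Mallet-Paret and Yorke [12]. Their transversality argument is not available here. The constraint can hold the curve on a kink of any codimension for an open set of starting points. Moreover, the projection onto $C$ need not be directionally differentiable [13], so the usual reformulations as equations need not be semismooth. We use instead an integral estimate that follows from monotonicity.

In § 2 we give a convergence criterion and the main theorem. In § 3 we show that the criterion holds almost everywhere. The counterexample is in § 4.

## § 2. Global Convergent Iteration

In §§ 2 and 3, $f$ is semismooth at every point of $C$, and $p$ may be any vector of $R^n$. Let $S_t(b)$ be the solution of $VI(C,f_t-b)$. The homotopy curve is $x(t)=x(t;p)=S_t((1-t)p)$. Adding the inequalities that define two solutions shows that $S=S_t$ is *cocoercive*:
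$$\langle S(b)-S(b'),b-b'\rangle\ge\mu|S(b)-S(b')|^2.\tag{4}$$
In particular, $S$ is $\mu^{-1}$-Lipschitz.

**Lemma 1.** *Let $z$ be obtained at level $t$ from $y$ and $A$. Then*

*a) $z=S_t\big((1-t)p+\kappa_tE(z;y,A)\big)$;*

*b) $\mu|z-x(t)|\le|E(m;y,A)|$ for every point $m$ of the segment $[x(t),z]$;*

*c) there is $\Lambda>0$, uniform for $p$ in a bounded set, such that for all $s\in[0,1]$*
$$|x(t)-x(s)|\le\Lambda|t-s|,\qquad |z-x(s)|\le\mu^{-1}|E(x(s);y,A)|+\Lambda|t-s|.$$

*Proof.* Part a) restates the definition of $z$.

For b), write $x=x(t)$ and $H=H(\cdot,t)$. The two variational inequalities give $\langle H(x)-\ell(z),z-x\rangle\ge0$. Since $m\in[x,z]$, strong monotonicity gives
$$\langle H(x)-H(m),z-x\rangle+\langle\ell(m)-\ell(z),z-x\rangle\le-\mu|z-x|^2.$$
Subtracting, we get $\mu|z-x|\le|H(m)-\ell(m)|\le|E(m;y,A)|$.

For c), suppose that $v$ and $v'$ solve $VI(C,F)$ and $VI(C,F')$, and that $F$ satisfies (1). Then $\mu|v-v'|\le|F(v')-F'(v')|$. Apply this with $F'=H(\cdot,s)$ and with $F=H(\cdot,t)$ or $F=\ell$. The case $s=1$ shows that the curves are uniformly bounded for bounded $p$. Now let $\mu\Lambda$ bound $|\partial_tH|$ on these curves. Q.E.D.

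The perturbation inequality just used also shows that $z$ is continuous in $(y,A,t,p)$. Since $\partial f$ is locally bounded and has closed graph, a limit of steps whose errors tend to zero is an exact step.

By semismoothness and c), each $s$ has a radius $\rho_s>0$ such that a step at level $t$ with error at most $\delta$ satisfies
$$|y^+-x(s)|\le(1-\beta/2)|y-x(s)|+\beta(\Lambda|t-s|+\delta)\quad\text{if }|y-x(s)|\le\rho_s.\tag{5}$$

A *trap at level $t$* is an infinite sequence, generated by exact steps at level $t$, that does not converge to $x(t)$. By (5), a trap never enters $B(x(t),\rho_t)$.

A level $s\in[0,1)$ is *critical* if there is $M>0$ such that, for all $t>s$ sufficiently close to $s$, the ball $B(x(s),M(t-s))$ contains a trap at level $t$.

A run of Algorithm 1 is *$\eta$-fine* if all differences $t_i-t_{i-1}$ and all errors are at most $\eta$, and the errors tend to zero. No further restriction is placed on the integers $m_i\ge 1$ or on the choices of $A$ and $\beta$.

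**Theorem 2.** *Suppose that the curve starting at $x^0$ has no critical level. Then there is $\eta>0$ such that every $\eta$-fine run converges to $x^*$.*

*Proof.* Otherwise there are $\eta_j$-fine runs, with $\eta_j\to0$, none of which converges to $x^*$. Let $Y_j(t)$ be the point reached by run $j$ after all its steps at levels below $t$. Put
$$\Gamma=\{t\in[0,1]:Y_j(t)\to x(t)\},\qquad s=\sup\Gamma .$$
Note that $0\in\Gamma$. If $0<3\Lambda\tau\le\rho_s$ and $j$ is large, (5) shows that steps at levels in $[s-\tau,s+\tau]$ cannot leave the ball $D_\tau=B(x(s),3\Lambda\tau)$.

First, $s\in\Gamma$. If not, $s-\tau\in\Gamma$ for arbitrarily small $\tau>0$. For such $\tau$ and large $j$ we have $Y_j(s-\tau)\in D_\tau$, and hence $Y_j(s)\in D_\tau$. Letting $\tau\to0$ gives $s\in\Gamma$ after all.

Suppose $s<1$. As $s$ is not critical, there is $t=s+\tau<1$ with $0<3\Lambda\tau\le\rho_s$ such that $D_\tau$ contains no trap at level $t$. For large $j$, all iterates from $Y_j(s)$ to $Y_j(t)$ lie in $D_\tau$. Their number tends to infinity, and the $k$-th last of these steps has its level in $[t-k\eta_j,t)$.

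Let $y_0$ be a cluster point of $Y_j(t)$. A diagonal argument gives points $\dots,y_{-2},y_{-1},y_0$ of $D_\tau$ joined by exact steps at level $t$. If only finitely many of them lay in $B(x(t),\rho_t)$, a limit of backward shifts of this sequence would be a trap in $D_\tau$. Thus $y_{-k}\in B(x(t),\rho_t)$ for infinitely many $k$. For these $k$, (5) gives $|y_0-x(t)|\le(1-\alpha/2)^k\rho_t$. Hence $y_0=x(t)$ and $t\in\Gamma$, a contradiction.

Therefore $Y_j(1)\to x^*$. For large $j$, (5) with $s=t=1$ keeps the remaining iterates in $B(x^*,\rho_1)$. Since their errors tend to zero, (5) also makes them converge to $x^*$. This contradicts the choice of the runs. Q.E.D.

To exclude critical levels, we measure the kink of $f$ at $a$ by the seminorm
$$N_a(h)=\max_{A,A'\in\partial f(a)}|(A-A')h|.$$

**Condition (K).** $C$ is a countable union of sets $\Sigma$, each having a constant $K$ such that $N_a(a'-a)\le K|a'-a|^2$ for all $a,a'\in\Sigma$.

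**Proposition.** *Let $f$ be a finite sum of locally Lipschitz mappings on $O$, each of which is $C^1$, strongly semismooth, or semialgebraic. Then $f$ is semismooth and satisfies (K).*

*Proof.* Semismoothness is preserved by sums. So is (K), because $N_a$ is subadditive in $f$ and the decompositions can be intersected. For a $C^1$ mapping, $N_a=0$.

For a strongly semismooth mapping, let $\Sigma_j$ consist of those $a'\in C$ for which $|E(a';y,A)|\le j|y-a'|^2$ whenever $|y-a'|\le1/j$ and $A\in\partial f(y)$. These sets cover $C$. Cut $\Sigma_j$ into countably many pieces of diameter at most $1/j$. On each piece, taking $y=a$ gives $N_a(a'-a)\le2j|a'-a|^2$.

Locally Lipschitz semialgebraic mappings are semismooth [14]. By the projection formula of [15], the domain of each component is a finite union of $C^2$ manifolds with the following property: at a point $a$ of such a manifold, all Clarke subgradients have the same projection onto the tangent space $T_a$. Each manifold is a countable union of pieces on which $\operatorname{dist}(a'-a,T_a)\le K|a'-a|^2$ and the subgradients are bounded. This gives (K) for each component, and hence for the mapping. Q.E.D.

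**Theorem 3.** *Suppose that (K) holds or that $C=R^n$. Then for almost every $p\in R^n$ there is no critical level.*

The proof is in § 3. Together, Theorems 2 and 3 give the main result.

**Theorem 4.** *Assume that*

*1) $C$ is a nonempty closed convex subset of an open convex set $O\subset R^n$;*

*2) $f$ is locally Lipschitz and strongly monotone on $O$, and semismooth at every point of $C$;*

*3) condition (K) holds, or $C=R^n$;*

*4) $H$ is given by (2) or (3).*

*Then there is a set $C_0\subset C$, of Lebesgue measure zero in the affine hull of $C$, with the following property. For each $x^0\in C\setminus C_0$ and $\alpha\in(0,1]$ there is $\eta>0$ such that every $\eta$-fine run of Algorithm 1 converges to $x^*$.*

*If the steps at level $1$ are exact and have $\beta=1$, the convergence is Q-superlinear. It is then Q-quadratic if $f$ is strongly semismooth at $x^*$.*

*Proof.* Let $\mathcal P$ be the set of $p$ that have a critical level for some $\alpha$. Theorem 3, applied with $\alpha=1,\frac12,\frac13,\dots$, shows that $\mathcal P$ is null.

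Let $T$ be the orthogonal projector onto the subspace parallel to the affine hull of $C$. The curve and the steps depend on $p$ only through $Tp$. By Fubini's theorem, $T\mathcal P$ is therefore null in that subspace. By (1), the map $x^0\mapsto Tp$ has a Lipschitz inverse for either homotopy. Hence $C_0=\{x^0\in C:p\in\mathcal P\}$ is null, and Theorem 2 applies outside it.

The rates follow from Lemma 1 b) with $m=x^*$. Q.E.D.

## § 3. Critical Levels

The proof of Theorem 3 uses three lemmas. The first shows that a trap near a kink forces $S_t$ to vary in certain directions across the kink. The second converts this variation into a lower bound for an integral of $DS_t$. The third bounds such integrals from above.

Let $\pi_a$ be the orthogonal projector onto $(\ker N_a)^\perp$. For an orthogonal projector $\pi$ and a nonzero vector $w$ in its range, put
$$\pi[w]=\pi-ww^T/|w|^2 .$$

For $a\in C$ and small $r$, let $\omega(a,r)$ be the least $\omega$ such that
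$$\|(A-A')(I-\pi_a)\|\le\omega,\quad |E(a;y,A)|\le\omega r,\quad |f(y)-f(a)-f'(a;y-a)|\le\omega r\tag{6}$$
for all $y,y'\in B(a,r)$, $A\in\partial f(y)$ and $A'\in\partial f(y')$. Then $\omega(a,r)\to0$ as $r\to0$. For the three inequalities this follows, respectively, from upper semicontinuity of $\partial f$, from semismoothness, and from directional differentiability together with the Lipschitz property.

We shall use the mean value theorem [4]: $f(y')-f(y)=\bar A(y'-y)$ for some $\bar A\in\operatorname{conv}\partial f([y,y'])$.

**Lemma 2.** *For each $L>0$ there are $\theta,\lambda_0>0$, depending only on $L$ and $\mu$, with the following property. Let $a\in C$, $b=(1-t)p$, $x=S_t(b)$ and $w(y)=\pi_a(y-a)$. Assume that*

*1) $x\in B(a,r)\subset O$, and all generalized Jacobians on this ball have norm at most $L$;*

*2) $d>0$, $d\ge|w(x)|$, $\omega(a,r)\le\theta$ and $r\,\omega(a,r)\le\theta d$;*

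*3) either $\Pi=\pi_a$, or $d=|w(x)|$ and $\Pi=\pi_a[w(x)]$;*

*4) $|\Pi(S_t(b+e)-x)|\le\theta|e|$ whenever $|e|\le\lambda_0d$.*

*Then $B(a,\alpha r/2)$ contains no trap at level $t$.*

*Proof.* Let $y,m\in B(a,r)$ and $A\in\partial f(y)$. We have
$$E(m;y,A)=E(a;y,A)+f(m)-f(a)-A(m-a).$$
So (6) and the mean value theorem give
$$|E(m;y,A)|\le2L|w(m)|+2\theta d.\tag{7}$$
For $m=a+w(y)$, the vector $m-y$ lies in $\ker\pi_a$, so $|E(m;y,A)|\le\theta d$. The same identity and (6) then give
$$|Aw(y)-f'(a;w(y))|\le3\theta d.\tag{8}$$

Let $y_k\in B(a,\alpha r/2)$ be generated by exact steps at level $t$, with matrices $A_k$ and subproblem solutions $z_k$. Since $\beta_k\ge\alpha$, we have $z_k\in B(a,r)$, and every convex function $\psi$ on $R^n$ satisfies
$$\limsup\psi(y_k)\le\limsup\psi(z_k).\tag{9}$$
By Lemma 1 b) and (7),
$$\mu|z_k-x|\le2L|w(m)|+2\theta d,\qquad m\in[x,z_k].\tag{10}$$

Take $\theta\le1$, $c_1=(2L+2)/\mu$ and $\lambda_0=6Lc_1$. With $m=x$, (10) gives $|z_k-x|\le c_1d$. By (9), for large $k$,
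$$|E(z_k;y_k,A_k)|\le2L|z_k-y_k|\le\lambda_0d.$$
Lemma 1 a) and condition 4) now yield
$$|\Pi(z_k-x)|\le2L\theta|z_k-y_k|\le\theta\lambda_0d.\tag{11}$$

We claim that for small $\theta$ and large $k$,
$$|E(x;y_k,A_k)|\le c_2\theta|y_k-x|+2L|\Pi(y_k-x)|,\tag{12}$$
where $c_2$ depends only on $L$ and $\mu$. If $\Pi=\pi_a$, this follows from (6).

In the other case, put $u=w(x)/d$ and $\xi(y)=\langle y-a,u\rangle$, so that $w(y)=\xi(y)u+\Pi(y-x)$. For $m\in[x,z_k]$, (10) and (11) give
$$d\le|w(m)|+|z_k-x|\le(1+2L/\mu)\big(|\xi(m)|+\theta\lambda_0d\big)+2\theta d/\mu .$$
For small $\theta$ this implies $|\xi(m)|\ge2c_3d$, where $c_3=\mu/(4\mu+8L)$. Since $\xi(x)=d>0$, continuity gives $\xi(z_k)\ge2c_3d$. By (9), for large $k$ the segment $[x,y_k]$ lies in the convex set
$$\{y\in B(a,r):\ \xi(y)\ge c_3d,\ |\Pi(y-x)|\le2\theta\lambda_0d\}.$$
The mapping $f'(a;\cdot)$ is positively homogeneous and $L$-Lipschitz. Hence (8) shows that every generalized Jacobian $A$ on this set satisfies
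$$|Au-f'(a;u)|\le(3+4L\lambda_0)\theta/c_3.$$
As $I-\Pi=(I-\pi_a)+uu^T$, any two such matrices satisfy $\|(A-A')(I-\Pi)\|\le c_2\theta$. The mean value theorem gives (12).

Finally, let $\bar r=\limsup|z_k-x|$. By (9) and (11), $\limsup|\Pi(y_k-x)|\le4L\theta\bar r$. Lemma 1 b) and (12) give $\mu\bar r\le(c_2+8L^2)\theta\bar r$. For small $\theta$ this forces $\bar r=0$, and then $y_k\to x$ by (9). Q.E.D.

Let $J$ be the derivative, at some point, of a mapping satisfying (4). Then $\|2\mu J-I\|\le1$. This inequality is unchanged by transposition, so $\langle Jh,h\rangle\ge\mu\max\{|Jh|^2,|J^Th|^2\}$. Consequently, for symmetric $Q\succeq0$ and orthogonal projectors $\Pi$,
$$\operatorname{tr}(QJ)\ge0,\qquad\operatorname{tr}(\Pi J)\ge\mu\|\Pi J\|^2,\qquad \Pi J=0\ \Rightarrow\ J\Pi=0.\tag{13}$$

**Lemma 3.** *Given $\theta,\lambda_0>0$, there is $\gamma>0$ such that the following holds for every $G:R^n\to R^n$ satisfying (4) with $G(0)=0$, and for every orthogonal projector $\pi$.*

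*a) If $\int_{B(0,1/\gamma)}\|\pi DG\|^2\le\gamma$, then $|\pi G|\le\theta$ on $B(0,1)$.*

*b) Let $u$ be a unit vector in the range of $\pi$, let $0\le\lambda\le\lambda_0$, and put $W=u+\lambda\pi G$. If*
$$\int_{B(0,1/\gamma)\cap\{|W|>1/2\}}\|\pi[W]DG\|^2\le\gamma,$$
*then $|\pi[u]G|\le\theta$ on $B(0,1)$.*

*Proof.* Suppose there are counterexamples with $\gamma\to0$. Along a subsequence, the mappings converge locally uniformly, their derivatives converge weak-$*$, and $\pi,u,\lambda$ converge. It suffices to show that the limit satisfies $\pi G=0$ in case a) and $\pi[u]G=0$ in case b).

In case a), $\pi DG=0$ almost everywhere, so $\pi G=0$.

In case b), $\pi[W]DG=0$ almost everywhere on the open set $\{|W|>1/2\}$. On this set,
$$D(W/|W|)=\lambda|W|^{-1}\pi[W]DG=0.$$
Thus $W/|W|=u$ on the component $U$ containing $0$. Let $v$ be in the range of $\pi[u]$. By (13), $DG\,v=0$ almost everywhere in $U$. So within $U$, the mapping $G$ is locally constant along lines parallel to $v$.

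Wherever $G=0$ we have $W=u$. Therefore the line $Rv$ cannot leave $U$, and $G(\tau v)=0$ for all real $\tau$. Monotonicity now gives $\langle G(e),e-\tau v\rangle\ge0$ for all $e$ and $\tau$. Hence $\langle G(e),v\rangle=0$. Q.E.D.

The next lemma uses a convex function whose kinks contain a given set. The relation between second-order flat sets and singular sets of convex functions is known from Alberti's work [16]. The divergence computation is of the kind used for Hardy inequalities.

**Lemma 4.** *Let $\Sigma\subset C$ be nonempty and compact. Suppose that $a\mapsto\pi_a$ is continuous on $\Sigma$ and that, for some $K>0$,*
$$|\pi_a(a'-a)|\le K|a'-a|^2,\qquad a,a'\in\Sigma.\tag{14}$$
*For every $S$ satisfying (4) and every $\sigma>0$, there is a measurable function $q_\sigma\ge0$ with the following properties.*

*a) $\int_{B(0,R)}q_\sigma\le C_R$ for every $R$, where $C_R$ does not depend on $S$ or $\sigma$.*

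*b) Let $S$ be differentiable at $b$, and put $x=S(b)$. There are an orthogonal projector $\pi'$ and a vector $w'$ in its range such that, with $\varrho=(|w'|^2+\sigma^2)^{1/2}$,*
$$\mu\|\pi'DS(b)\|^2\le\varrho^3\sigma^{-2}q_\sigma(b),\qquad \mu\|\pi'[w']DS(b)\|^2\le\varrho\,q_\sigma(b)\ \text{ if }w'\ne0.\tag{15}$$
*For $a\in\Sigma$, as $|x-a|\to0$, we have uniformly in $a,b,S,\sigma$*
$$\pi'=\pi_a+o(1),\qquad w'=\pi_a(x-a)+o(|x-a|).\tag{16}$$

*Proof.* Let $\nu$ be a probability measure with support $\Sigma$. Define
$$\phi_a(x)=\big(|\pi_a(x-a)|^2+\sigma^2\big)^{1/2}+3K\big(|x|^2-|x-a|^2\big),\qquad \Psi_j(x)=\frac1j\log\int_\Sigma e^{j\phi_a(x)}\,d\nu(a).$$
The second term of $\phi_a$ is affine in $x$. Thus $\phi_a$ is smooth and convex, and $|\nabla\Psi_j|\le1+6K\max_\Sigma|a|$.

Let $\nu_{j,x}$ be the probability measure proportional to $e^{j\phi_a(x)}d\nu(a)$. The Hessian $\nabla^2\Psi_j(x)$ is the sum of $\int\nabla^2\phi_a(x)\,d\nu_{j,x}$ and $j$ times a covariance matrix. By (13),
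$$\operatorname{div}(\nabla\Psi_j\circ S)(b)=\operatorname{tr}\big(\nabla^2\Psi_j(x)DS(b)\big)\ge\int\operatorname{tr}\big(\nabla^2\phi_a(x)DS(b)\big)\,d\nu_{j,x}(a)\ge0.$$
Put $q_\sigma=\liminf_j\operatorname{div}(\nabla\Psi_j\circ S)$. The divergence theorem and Fatou's lemma give a).

As $j\to\infty$, the measures $\nu_{j,x}$ concentrate on the maximizers of $a\mapsto\phi_a(x)$. Hence $q_\sigma(b)\ge\operatorname{tr}(\nabla^2\phi_{a'}(x)DS(b))$ for some maximizer $a'$. Put $\pi'=\pi_{a'}$ and $w'=\pi'(x-a')$. The matrix
$$\nabla^2\phi_{a'}(x)=\varrho^{-1}\pi'-\varrho^{-3}w'w'^T$$
dominates $\sigma^2\varrho^{-3}\pi'$, and also $\varrho^{-1}\pi'[w']$ when $w'\neq0$. So (13) gives (15).

Let $w=\pi_a(x-a)$. Maximality of $a'$ and (14) give, respectively,
$$3K|x-a'|^2\le3K|x-a|^2+|w'-w|,$$
$$|w'-w|\le\|\pi'-\pi_a\|\,|x-a|+2K|x-a|^2+2K|x-a'|^2 .$$
Therefore
$$K|x-a'|^2\le5K|x-a|^2+\|\pi'-\pi_a\|\,|x-a|.$$
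This shows first that $|a'-a|\to0$, so $\pi'=\pi_a+o(1)$ by uniform continuity. It then shows that $|x-a'|^2=o(|x-a|)$, and (16) follows. Q.E.D.

*Proof of Theorem 3.* Suppose that the conclusion is false.

**Step 1: reduction to a compact set.** There is an integer $M$ such that the following holds for a set of $p\in B(0,M)$ of positive outer measure. For some $s\in[0,1-2/M]$ and all $t\in(s,s+1/M)$, the triple $(p,s,t)$ belongs to
$$\mathcal T=\{(p,s,t):\ s\le t,\ B(x(s;p),M(t-s))\text{ contains a trap at level }t\}.$$
The set $\mathcal T$ is a countable union of closed sets, the $i$-th of which is obtained by requiring the trap to stay at distance at least $1/i$ from $x(t;p)$. Hence the pairs $(p,s)\in B(0,M)\times[0,1-2/M]$ with $(p,s,t)\in\mathcal T$ for almost all $t\in(s,s+1/M)$ form a Borel set.

By the Jankov–von Neumann theorem [17, Theorem 18.1], such a Borel set admits a Lebesgue measurable selection $s(p)$ over its projection. Put $a(p)=x(s(p);p)$.

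The mapping $a\mapsto\pi_a$ is Borel, because $N_a(v)$ is upper semicontinuous in $a$ and
$$|\pi_ah|=\lim_{j\to\infty}\ \inf_{v\in\mathbb Q^n}\big(|h-v|+jN_a(v)\big).$$
For each $a$, the seminorms $|\pi_a\cdot|$ and $N_a$ have the same kernel and so are equivalent. Lusin's theorem therefore gives a compact set $P$ of positive measure and a constant $K_0$ such that $s(p)$, $a(p)$ and $\pi_{a(p)}$ are continuous on $P$, and
$$|\pi_ah|\le K_0N_a(h),\qquad a\in\Sigma:=a(P),\ h\in R^n.\tag{17}$$
On $\Sigma$, the mapping $a\mapsto\pi_a$ has compact graph, so it is continuous.

If (K) holds, one of its pieces has a preimage of positive outer measure in $P$. Replace $P$ by the closure of this preimage. By (17) and continuity, (14) then holds on $\Sigma$.

Fix $\Lambda$ for $|p|\le M$, and let $L$ bound the generalized Jacobians near $\Sigma$. Take $\theta,\lambda_0,\gamma$ from Lemmas 2 and 3. Let $\Delta$ run through the numbers $2^{-i}<1/M$, and put $r=\max\{2M/\alpha,\Lambda\}\Delta$. The function $\omega(\cdot,r)$ is Borel. By Egorov's theorem we may shrink $P$, keeping it compact and of positive measure, so that $\omega(a,r)\to0$ uniformly on $\Sigma$.

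Define
$$P_t(\Delta)=\{p\in P:\ 0<t-s(p)\le\Delta,\ (p,s(p),t)\in\mathcal T\}.$$
This set is empty unless $t\le1-1/M$. By Fubini's theorem,
$$\int_0^1\Delta^{-1}\operatorname{meas}P_t(\Delta)\,dt=\operatorname{meas}P>0.\tag{18}$$
We shall show that the integrand is uniformly bounded for small $\Delta$ and tends to zero for each $t$. Dominated convergence then contradicts (18).

**Step 2: a consequence of a trap.** Fix $\varepsilon\in(0,1]$. Below, $\Delta$ is smaller than a threshold that may depend on $\varepsilon$ but not on $p$ or $t$. The constants $c_i$ do not depend on $\varepsilon,\Delta,p,t$.

Let $p\in P_t(\Delta)$. Write
$$a=a(p),\quad \pi=\pi_a,\quad w(y)=\pi(y-a),\quad S=S_t,\quad b=(1-t)p,\quad x=S(b).$$
Then $|x-a|\le\Lambda\Delta$. We distinguish two cases.

- Case I: $|w(x)|\le\varepsilon\Delta$. Put $d=\varepsilon\Delta$ and $\Pi=\pi$.
- Case II: $|w(x)|>\varepsilon\Delta$. Put $d=|w(x)|$ and $\Pi=\pi[w(x)]$.

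Conditions 1)–3) of Lemma 2 hold, while its conclusion fails. Hence there is $e$ with
$$0<|e|\le\lambda_0d,\qquad|\Pi(S(b+e)-x)|>\theta|e|.\tag{19}$$

**Step 3: the estimate under (K).** Apply Lemma 3 to $G(v)=(S(b+|e|v)-x)/|e|$. In Case II take $u=w(x)/d$ and $\lambda=|e|/d$, so that $W(v)=w(S(b+|e|v))/d$. By (19), the mean value over $B'=B(b,|e|/\gamma)$ of
$$\|\pi DS\|^2\quad\text{(Case I)},\qquad 1_{\{|w(S)|>d/2\}}\,\|\pi[w(S)]DS\|^2\quad\text{(Case II)}\tag{20}$$
is at least a constant $c_4>0$.

We have $B'\subset B(0,M+1)$, and $|S-x|\le\lambda_0d/(\gamma\mu)$ on $B'$. Hence $|S-a|\le c_5\Delta$ and $|w(S)|\le c_5d$ on $B'$.

Take $q_\sigma$ from Lemma 4 and put $q_0=\liminf_iq_{1/i}$. These functions depend on $t$ but not on $p$. By Fatou's lemma, Lemma 4 a) also holds for $q_0$. Since $d\ge\varepsilon\Delta$, (16) gives $\pi'=\pi+o(1)$ and $w'=w(S)+o(d)$ almost everywhere on $B'$, uniformly in $\sigma$, $p$ and $t$. Recall also that $\|DS\|\le\mu^{-1}$.

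In Case I, use the first inequality of (15) with $\sigma=\varepsilon\Delta=d$. It gives
$$\|\pi DS\|^2\le c_6\,\varepsilon\Delta\,q_{\varepsilon\Delta}+o(1).$$

In Case II, at points where $|w(S)|>d/2$, we have $\pi'[w']=\pi[w(S)]+o(1)$. Use the second inequality of (15) and let $\sigma=1/i\to0$. It gives
$$\|\pi[w(S)]DS\|^2\le c_6\,\Delta\,q_0+o(1).$$
At these points the value of $S$ is not in $\Sigma$, since otherwise (14) would give $|w(S)|\le Kc_5^2\Delta^2<d/2$. So these points belong to
$$Z_\Delta=\{b'\in B(0,M+1):\ 0<\operatorname{dist}(S(b'),\Sigma)\le c_5\Delta\}.$$

Comparing with (20), we see that in both cases the function
$$\varepsilon\,q_{\varepsilon\Delta}1_{B(0,M+1)}+q_01_{Z_\Delta}$$
has mean value at least $c_4/(2c_6\Delta)$ on some ball centred at $(1-t)p$. The Hardy–Littlewood maximal inequality and $1-t\ge1/M$ now give
$$\Delta^{-1}\operatorname{meas}P_t(\Delta)\le c_7\Big(\varepsilon+\int_{Z_\Delta}q_0\Big).$$

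With $\varepsilon=1$, this is the required uniform bound. For fixed $t$, the sets $Z_\Delta$ decrease to the empty set, so the integral tends to zero. Since $\varepsilon$ is arbitrary, the left side tends to zero. This contradicts (18).

**Step 4: the estimate when $C=R^n$.** Let $a,a'\in\Sigma$ with $|a-a'|\le r$. The second inequality of (6), applied at $a'$, gives $N_a(a'-a)\le2r\,\omega(a',r)$. Successive values of $r$ differ by a factor of two, so (17) yields
$$|\pi_a(a'-a)|=o(|a'-a|)\quad\text{uniformly on }\Sigma.$$

Shrinking $P$, we may assume that $\pi_a$ has constant rank $k$ on $\Sigma$, and that $|\pi_{a_0}(a'-a)|\le|a'-a|/2$ on $\Sigma$ for a fixed $a_0$. Then $\Sigma$ is a Lipschitz graph over a bounded subset of an $(n-k)$-dimensional subspace. It is therefore covered by $O(\Delta^{k-n})$ balls $B(a_i,\Delta)$ with $a_i\in\Sigma$.

Consider the points $x=x(t;p)$ with $p\in P_t(\Delta)$. If $k\ge2$, they lie in a set of measure $O(\Delta^2)$. If $k=0$, there are none, because (19) requires $\Pi\ne0$. If $k=1$, Case II is impossible for the same reason, so each $x$ lies in one of the slabs
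$$|x-a_i|\le(\Lambda+1)\Delta,\qquad|\pi_{a_i}(x-a_i)|\le2\varepsilon\Delta .$$
These slabs have total measure $O(\varepsilon\Delta)$.

Since $C=R^n$, we have $(1-t)p=f_t(x)$, and the mappings $f_t$ are uniformly Lipschitz on bounded sets. So the same bounds hold for $\operatorname{meas}P_t(\Delta)$, uniformly in $t$. This again contradicts (18). Q.E.D.

## § 4. Exceptional Starting Points

Newton's method is known to cycle on some piecewise linear problems; see, for example, [18]. In the following example no partition avoids the cycle.

**Theorem 5.** *There are a strongly monotone piecewise linear mapping $f$ on $C=R^2$ and a selection $A(y)\in\partial f(y)$ with the following property. For each of the homotopies (2) and (3) there is a half-line of starting points from which Algorithm 1, with this selection, exact steps and $\beta=1$, fails to converge for every partition and all integers $m_i$.*

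*Proof.* Write $x=(\xi,\zeta)$ and $\zeta_+=\max\{\zeta,0\}$, and let mid denote the median of three numbers. Put
$$g(x)=\big(\xi+4\operatorname{mid}(-\zeta_+,\xi,\zeta_+),\ 5\zeta\big),\qquad v=(2,5),\qquad f=g-v.$$
On the cones $\{\zeta<0\}$, $\{|\xi|<\zeta\}$ and $\{\pm\xi>\zeta>0\}$, the Jacobian is, respectively,
$$A_0=\begin{pmatrix}1&0\\0&5\end{pmatrix},\qquad\begin{pmatrix}5&0\\0&5\end{pmatrix},\qquad A_\pm=\begin{pmatrix}1&\pm4\\0&5\end{pmatrix}.$$
All these matrices have positive definite symmetric part, so $f$ is strongly monotone. Its zero is $(2/5,1)$. Select $A(0)=A_0$; the selection at the other kinks will not matter.

Let $\lambda\ge2$. Take $x^0=-\lambda(2,1)$ for (2), and $x^0=-\lambda v$ for (3). With $\kappa=\kappa_t$ and $\tau=t-(1-t)\lambda$, both homotopies become
$$H(x,t)=\kappa g(x)+(1-\kappa)x-\tau v.$$
Since $g(y)=A(y)y$, a step from $y$ gives
$$y^+=\tau\big(\kappa A(y)+(1-\kappa)I\big)^{-1}v.$$
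Its second coordinate is $5\tau/(1+4\kappa)$. As long as $\tau\le0$, each iterate has $\zeta<0$ or equals $0$, so its matrix is $A_0$.

Once $\tau>0$, we have $\kappa\ge2/3$, and $y^+$ has $\zeta>0$. According as $A(y)=A_0$, $A_+$ or $A_-$, the ratio $\xi/\zeta$ at $y^+$ is
$$\frac{2+8\kappa}5>1,\qquad\frac{2-12\kappa}5<-1,\qquad\frac{2+28\kappa}5>1 .$$
Thus $A_+$ and $A_-$ alternate from then on, whatever levels are used. At level $1$, the iterates eventually alternate between $(-2,1)$ and $(6,1)$. Q.E.D.

The choice of $A(0)$ matters only if $\lambda/(1+\lambda)$ is a node of the partition. If we append coordinates on which $f$ is the identity, the failing starting points fill half of a hyperplane. So for $n\ge2$ the null set in Theorem 4 can have codimension one.

The same mapping shows that a uniform radius of convergence can fail on more than a null set. Take $f=g$, the homotopy (2), and any $x^0$ near $(2/5,1)$, so that $p$ is near $v$. At each level $t<1$, the two points $(1-t)A_\pm^{-1}p$ form a cycle at distance $O(1-t)$ from $x(t)$. The radii of convergence therefore have infimum zero for an open set of starting points, while Theorem 4 gives convergence from almost all of them.
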